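\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Sample thresholds for graph Laplace operators]{Sharp sample thresholds for stable metric recovery from intrinsic graph Laplace operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
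We ask how many samples an intrinsic graph Laplace operator, evaluated
at arbitrary query points, needs in order to determine a Riemannian
metric stably. The manifold is closed and connected, of dimension
$d\ge2$. The kernel profile is known and $C^1$ with negative
derivative, and the metric lies in a ball of metrics with $s\ge2$
bounded derivatives. The empirical operator of $n$ independent samples
is observed with error at most $\eps$ in operator norm. We prove that
the uniform error $\eps^{s/(s+1)}$ is attainable in probability if and
only if $n\ge d(d+3)/2$, and that even the population operator gives
no better rate. With fewer samples, the minimax error is at least of
order $\eps^{s/(s+2)}$. At a fixed smooth metric, this second exponent
is attained almost surely, up to an arbitrarily small loss, once
$n\ge d(d+1)/2$. Below that number the operator never determines a
smooth metric. We also construct metrics, of class $C^{1,\alpha}$ for
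all $\alpha<1$, for which no sample size gives almost-sure uniqueness.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Metric recovery from a fixed number of samples}

This paper determines how the accuracy of metric recovery from a graph
Laplace operator depends on the number of samples. Let $M$ be a
compact connected smooth manifold without boundary, of dimension
$d\ge2$. Fix a bandwidth $t>0$ and a positive profile
$k\in C^1([0,\infty))$ with $k'<0$, such as $k(u)=e^{-u}$. A metric $g$
and a sample $y=(y_1,\dots,y_n)\in M^n$ define the operator
\begin{equation}\label{eq:operator}
(L^g_yf)(x)=\frac1{n\,t^{d/2+1}}\sum_{j=1}^n
k\!\left(\frac{d_g(x,y_j)^2}{t}\right)\bigl(f(x)-f(y_j)\bigr),
\qquad f\in C(M),\ x\in M.
\end{equation}
Replacing the sample average by an integral against the sampling
measure gives the population operator.

\citet{Pal} proved that the population operator identifies the metric
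and a positive sampling density. He deduced that, on compact parameter
classes, fitting population operators to \eqref{eq:operator} is
consistent as $n\to\infty$. The argument uses compactness and gives no
rate.

We show how far the metric part of this result can be improved. The
sample need not grow at all. What limits the accuracy is the precision
$\eps$ to which the operator is known, and the dependence on $\eps$
changes at exactly two sample sizes,
\[
N:=\frac{d(d+1)}2\qquad\text{and}\qquad N+d=\frac{d(d+3)}2 .
\]
For a smooth metric, compared with metrics having $s\ge2$ bounded
derivatives, the picture is as follows.
\[
\begin{array}{l|ccc}
\text{sample size}&n<N&N\le n<N+d&n\ge N+d\\ \hline
\text{supremum of almost-sure H\"older exponents}
&\text{no uniqueness}&s/(s+2)&s/(s+1)
\end{array}
\]
The population operator does not improve on the last exponent. On a
smooth surface, for example, three random points determine the metric,
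a fourth does not improve the almost-sure exponent, and five give the
best exponent possible.

\subsection{Related work}

The number $N$ has a classical origin. Each distance function supplies,
through the eikonal equation, one linear equation for the $N$ entries
of $g^{-1}(x)$. \citet{PUZ} use this to recover a metric at a given
point from $N$ suitably placed boundary points, and they refer to
Sharafutdinov and to Stefanov and Uhlmann for the linear algebra. This
is the closest earlier work that we know. Our uniqueness statement,
Proposition~\ref{prop:unique}, is their argument combined with
Fubini's theorem. Our subject is what happens when one set of sources
has to serve every point of $M$, so that the linear system may
degenerate and cut loci cannot be avoided. That $d$ additional generic
measurements can remove such degeneracies is a Whitney-type idea, used
for elliptic equations by \citet{AC}.

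Stability for distance data has been studied mainly with a measurement
set that is a boundary, an open set, or an increasingly dense net in
one of these; see \citet{KKL}, \citet{FILLN} and \citet{IKLSS}.
Recovery from noisy pairwise distances in a growing sample is treated
by \citet{FILN} and \citet{HJM}. In those works the manifold is
unknown. Here, as in \citet{Pal}, the query points belong to a known
smooth manifold, but the number of sources stays bounded. We are not
aware of earlier results identifying the threshold $d(d+3)/2$ or the
exponent $s/(s+2)$ below it.

Two further ideas are borrowed. Approximating smooth maps by piecewise
polynomial ones in order to apply semialgebraic estimates is Yomdin's
method \citep{YC}. Our low-regularity example rests on the branching of
geodesics found by \citet{HW}; logarithmic examples of branching appear
in \citet[Section~2.5]{AKKLT}.

\subsection{Our method for locating the thresholds}

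The operator \eqref{eq:operator} encodes the functions
$d_g(y_j,\cdot)^2$. A perturbation of $g$ of width $\delta$ and height
$\delta^s$ changes them by $O(\delta^{s+1})$. Suppose, however, that
the geodesics from all the samples reach some point in directions that
are null for one quadratic form $H\ne0$. A perturbation proportional to
$H$ at that point changes them by only $O(\delta^{s+2})$. With four
samples on a surface, this happens where the geodesic through two of
them crosses the geodesic through the other two. In general, a
quadratic cone with a free vertex has $N+d-1$ parameters, which
explains the second threshold.

For $n\ge N+d$, a dimension count excludes such points, even after all
samples joined to the point by several shortest paths are discarded.
The upper bound for $N\le n<N+d$ is harder. We show that the eikonal
system degenerates only to first order. We then find, in every ball, a
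slightly smaller ball on which the distance functions are very close to
regular functions, and we invert the system there in a weak sense. No
assumption on conjugate points or on the cut locus is needed.

\subsection{Main theorems for stable recovery}

Fix a smooth metric $g_0$ and an integer $s\ge2$. Let
\[
\cG:=\{g:\norm{g-g_0}_{W^{s,\infty}}\le b_0\},
\]
where $b_0>0$ is small enough that $g_0/2\le g\le2g_0$ on $\cG$. The
sample $X=(X_1,\dots,X_n)$ is drawn independently from a fixed
probability measure $m$ with positive continuous density. In the
parametrization of \citet{Pal}, the metric $g$ is thus paired with the
density $dm/d\mu_g$.

An estimator is any map $\widehat g(T,y)$ that assigns a metric to an
operator $T$ on $C(M)$ and a sample $y$. It may depend on $\eps$. Its
error at precision $\eps$ is
\[
\Err_\eps(\widehat g;g,y):=
\sup\bigl\{\norm{\widehat g(T,y)-g}_\infty:\norm{T-L^g_y}\le\eps\bigr\},
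\]
where operators carry the operator norm on $C(M)$. For nonmeasurable
events, $\PP$ denotes outer probability. The assumptions above on
$M,t,k,\cG$ and $m$ are in force throughout.

\begin{theorem}[\textbf{The optimal rate requires exactly $d(d+3)/2$ samples}]
\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge N+d$. There are estimators $\widehat g_\eps$ such
that, for every $\beta>0$, some constant $C$ satisfies
\[
\sup_{g\in\cG}\PP\bigl\{\Err_\eps(\widehat g_\eps;g,X)>C\eps^{s/(s+1)}\bigr\}\le\beta
\qquad\text{for all }\eps>0.
\]
\item[(b)] Let $n<N+d$. There is $c>0$ such that, for all small $\eps$
and every estimator $\widehat g$, some smooth $g\in\cG$ satisfies
\[
\PP\bigl\{\Err_\eps(\widehat g;g,X)\ge c\,\eps^{s/(s+2)}\bigr\}\ge c.
\]
\item[(c)] There is $c>0$ with the following property. For all small
$\eps$, there is a smooth $g\in\cG$ with
$\norm{g-g_0}_\infty\ge c\,\eps^{s/(s+1)}$ such that
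$\norm{L^g_y-L^{g_0}_y}\le\eps$ for every $n$ and every $y\in M^n$. The
two population operators are also within $\eps$ of each other. Hence
the rate in \textup{(a)} cannot be improved.
\end{enumerate}
\end{theorem}

The next theorem shows that the exponent in (b) is the true one at the
smooth metric $g_0$. Define the modulus of stability
\[
\omega_y(\eps):=\sup\bigl\{\norm{g-g_0}_\infty:
g\in\cG,\ \norm{L^g_y-L^{g_0}_y}\le\eps\bigr\}.
\]

\begin{theorem}[\textbf{Three regimes at every smooth metric}]
\label{thm:regimes}
The following hold for small $\eps>0$, with positive constants that may
depend on the sample.
\begin{enumerate}
\item[(i)] If $n<N$, then $\omega_y(0)>0$ for every $y\in M^n$. In
fact, $L^g_y=L^{g_0}_y$ for some smooth $g\in\cG$ that is not isometric
to $g_0$.
\item[(ii)] If $N\le n<N+d$, then almost surely
$\omega_X(\eps)\le C_\alpha\eps^\alpha$ for every $\alpha<s/(s+2)$.
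With positive probability, $\omega_X(\eps)\ge c\,\eps^{s/(s+2)}$.
\item[(iii)] If $n\ge N+d$, then almost surely
$c\,\eps^{s/(s+1)}\le\omega_X(\eps)\le C\eps^{s/(s+1)}$.
\end{enumerate}
\end{theorem}

The condition $s\ge2$ makes all metrics in $\cG$ of class $C^{1,1}$.
Slightly below this regularity there is no finite threshold, even for
uniqueness.

\begin{theorem}[\textbf{No finite threshold for $C^{1,\alpha}$ metrics}]
\label{thm:rough}
There are nonisometric metrics $g,g'$ on $M$, both of class
$C^{1,\alpha}$ for all $\alpha<1$, and a nonempty open set
$V\subset M$, such that $d_g=d_{g'}$ on $V\times M$. Consequently
$\PP\{L^g_X=L^{g'}_X\}\ge m(V)^n>0$ for every $n$.
\end{theorem}

Section~\ref{sec:prelim} translates operator errors into errors in
distance functions. Section~\ref{sec:lower} states the ingredients of
the lower bounds. Sections~\ref{sec:optimal} and \ref{sec:middle} state
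the stability estimates for $n\ge N+d$ and $n\ge N$. The proofs follow
in the same order in Appendices~\ref{app:prelim}--\ref{app:middle}, and
Theorem~\ref{thm:rough} is proved in Appendix~\ref{app:rough}.

All results concern the intrinsic operator at arbitrary query points,
with worst-case bounded errors, and they compare metrics as tensors on
$M$. We do not treat the $n\times n$ Laplacian matrix, the extrinsic
operator, or density estimation. The upper bound in
Theorem~\ref{thm:regimes}(ii) is not claimed to be uniform over true
metrics in $\cG$, and we do not prove it at the endpoint
$\alpha=s/(s+2)$.

\section{Preliminaries}\label{sec:prelim}

We fix a finite atlas of relatively compact charts such that every
point is the center of a coordinate ball of one fixed radius. A
\emph{minimizer} is a unit-speed shortest path. Given a sample, we
write $r^g_j:=d_g(y_j,\cdot)$ and $r_j:=r_j^{g_0}$. The letters $c,C$
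denote positive constants that may change from line to line.

\begin{definition}[\textbf{Distance discrepancy}]
For metrics $g,g'$ and $y\in M^n$, put
\[
\Delta_y(g,g'):=\max_j\bigl\lVert(r_j^g)^2-(r_j^{g'})^2\bigr\rVert_\infty .
\]
\end{definition}

\begin{definition}[\textbf{Supergradients and semiconcavity}]
In a chart, $\xi$ is a \emph{supergradient} of $u$ at $x$ if
$u(x')\le u(x)+\xi(x'-x)+o(|x'-x|)$. The function $u$ is
\emph{$\Lambda$-semiconcave} on a ball if $u-\Lambda|x|^2$ is concave
there. The remainder can then be replaced by $\Lambda|x'-x|^2$.
\end{definition}

The class $\cG$ is compact in $C^1$. We use the following standard
facts, with constants uniform over $\cG$.
\begin{enumerate}
\item[(F1)] For any continuous metric $g$, the function
$r=d_g(y,\cdot)$ is Lipschitz and satisfies $g^{-1}(dr,dr)=1$ almost
everywhere.
\item[(F2)] For a $C^{1,1}$ metric, minimizers solve the geodesic
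equation, which has locally Lipschitz coefficients. So they have
bounded acceleration in charts and are determined by their initial
velocity, and $\exp$ is locally Lipschitz on $TM$. By the first
variation formula, a minimizer that leaves $y$ with velocity $w$ and
reaches $x\ne y$ with velocity $v$ gives the supergradient
$(g(v,\cdot),-g(w,\cdot))$ of $d_g$ at $(x,y)$.
\item[(F3)] For $g\in\cG$, the function $d_g(y,\cdot)^2$ is
$C$-semiconcave on coordinate balls. This is Hessian comparison for
smooth metrics, and it extends to $\cG$ by mollification. Hence
$d_g(y,\cdot)$ is $(C/\lambda)$-semiconcave on any coordinate ball
where it is at least $\lambda$.
\item[(F4)] For $g,g'\in\cG$, the Landau--Kolmogorov inequality gives
$\norm{g'-g}_{C^1}\le C\norm{g'-g}_\infty^{1-1/s}$.
\end{enumerate}

\begin{lemma}[\textbf{The operator norm measures squared distances}]
\label{lem:norm}
For $g,g'\in\cG$ we have
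$\lVert L^g_y-L^{g'}_y\rVert\le C\Delta_y(g,g')$, with $C$ independent
of $n$ and $y$. If the $y_j$ are distinct, then also
$\Delta_y(g,g')\le Cn\lVert L^g_y-L^{g'}_y\rVert$. The same holds for
any two continuous metrics, with $C$ depending on their diameters.
\end{lemma}

\begin{lemma}[\textbf{Small semiconcave functions have small gradients}]
\label{lem:gradient}
Suppose that $u$ is $\Lambda$-semiconcave and $|u|\le\delta$ on the
closed coordinate ball of radius $\tau$ about $x$. Then every
supergradient $\xi$ of $u$ at $x$ satisfies
$|\xi|\le2\delta/\tau+\Lambda\tau$.
\end{lemma}

\section{Degenerate samples and lower bounds}\label{sec:lower}

The first lemma describes perturbations that a distance function does
not see. The second bounds the effect of a perturbation with small
support.

\begin{lemma}[\textbf{Preserving the eikonal equation preserves the distance}]
\label{lem:invisible}
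Let $g,g'$ be continuous metrics that agree outside a compact subset of
an open set $U$, and let $z\notin U$. Suppose that $r=d_g(z,\cdot)$ is
$C^1$ on $U$ and that $(g')^{-1}(dr,dr)=1$ on $U$. Then
$d_{g'}(z,\cdot)=r$ on $M$.
\end{lemma}

\begin{lemma}[\textbf{Localized perturbations}]\label{lem:bump}
Let $g,g'\in\cG$ agree outside a set $W$ of diameter at most $\delta$,
and let $z\in M$. Suppose that $|(g'-g)(v,v)|\le b$ whenever $v$ is the
velocity, at a point of $W$, of a $g$-minimizer or a $g'$-minimizer
from $z$. Then $\norm{d_g(z,\cdot)-d_{g'}(z,\cdot)}_\infty\le Cb\delta$.
\end{lemma}

With fewer than $N+d$ samples, a common null cone persists under small
changes of the sample.

\begin{proposition}[\textbf{An open set of degenerate samples}]
\label{prop:cone}
Let $n<N+d$. There are a nonempty open set $O\subset M^n$ and a closed
coordinate cube $Q$ with the following property. For each $y\in O$
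there are a point $x_y$ and a symmetric matrix $H_y$, whose largest
entry in absolute value is $\pm1$, such that
\[
H_y\bigl(\nabla r_j(x_y),\nabla r_j(x_y)\bigr)=0,\qquad j=1,\dots,n.
\]
Here the gradients are taken for $g_0$. Moreover, a ball of fixed
radius about $x_y$ lies in $Q$, and on this ball the $r_j$ are smooth,
with second derivatives bounded uniformly in $y\in O$.
\end{proposition}

\section{Nondegenerate samples and the optimal rate}\label{sec:optimal}

\begin{definition}[\textbf{Nondegenerate sample}]
Let $g\in\cG$. An index $j$ is \emph{usable at $x$} if $y_j\ne x$ and
there is exactly one minimizer from $y_j$ to $x$. Let $v_j$ be its
velocity at $x$. A sample of distinct points is \emph{nondegenerate for
$g$} if, at every $x\in M$, the only quadratic form on $T_xM$ that
vanishes on $v_j$ for all usable $j$ is zero.
\end{definition}

\begin{proposition}[\textbf{Almost every sample of size $N+d$ is nondegenerate}]
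\label{prop:generic}
Let $g\in\cG$ and $n\ge N+d$. Almost every $y\in M^n$ is nondegenerate
for $g$.
\end{proposition}

\begin{proposition}[\textbf{Locally uniform stability}]
\label{prop:stable}
Put
\[
K(g,y):=\sup_{g'\in\cG\setminus\{g\}}
\frac{\norm{g'-g}_\infty^{1+1/s}}{\Delta_y(g,g')}\in(0,\infty].
\]
If $y$ is nondegenerate for $g$, and $g_\nu\in\cG$ converges uniformly
to $g$, then $\limsup_\nu K(g_\nu,y)<\infty$.
\end{proposition}

\section{Stability between the two thresholds}\label{sec:middle}

In this section the sample has exactly $N$ points. We first record the
uniqueness statement with which Theorem~\ref{thm:rough} should be
compared.

\begin{proposition}[\textbf{Uniqueness from $N$ samples}]
\label{prop:unique}
Let $g$ be a $C^{1,1}$ metric. For almost every $y\in M^N$, no other
continuous metric $g'$ satisfies $L^{g'}_y=L^g_y$.
\end{proposition}

For the smooth metric $g_0$ we can bound the conditioning of the
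eikonal system from below.

\begin{proposition}[\textbf{The eikonal system degenerates to first order}]
\label{prop:transverse}
For almost every $y\in M^N$ there are $c>0$ and a set $Z\subset M$ with
the following properties. The set $Z$ contains the sample points and is
a finite union of smooth images of the cube $[0,1]^{d-1}$. At almost
every $x\in M$, every quadratic form $F$ on $T_x^*M$ satisfies
\begin{equation}\label{eq:transverse}
\max_j|F(dr_j,dr_j)|\ge c\,\frac{\dist(x,Z)}{\min_jr_j(x)}\,|F|.
\end{equation}
\end{proposition}

The denominator in \eqref{eq:transverse} is needed because the operator
controls $r_j^2$, and so gives less information about $r_j$ near $y_j$.

\begin{proposition}[\textbf{Every ball contains a large regular ball}]
\label{prop:ball}
Let $y$ be as in Proposition~\ref{prop:transverse}, and let
$0<\eta\le1/3$. There are $c,C,h_0>0$ such that the following holds for
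$h\le h_0$ and $\rho:=h^{1+3\eta}$. Every coordinate ball of radius $h$
contains a ball $B'$ of radius $c\rho$ with
$\lambda:=\inf_{B'}\min_jr_j\ge c\rho$, on which there are $C^2$
functions $\widetilde r_j$, with differentials $\xi_j$, such that
\begin{equation}\label{eq:approx}
|r_j-\widetilde r_j|+|g_0^{-1}(\xi_j,\xi_j)-1|\le Ch^{s+8},
\qquad|\nabla\xi_j|\le C/\rho .
\end{equation}
Moreover, the map $A(x):F\mapsto(F(\xi_j(x),\xi_j(x)))_{j=1}^N$ on
symmetric matrices is invertible on $B'$, and
\begin{equation}\label{eq:inverse}
|A^{-1}|+\rho\,|\nabla A^{-1}|\le C\lambda/\rho .
\end{equation}
\end{proposition}

\begin{proposition}[\textbf{H\"older stability from $N$ samples}]
\label{prop:holder}
Let $y$ and $\eta$ be as in Proposition~\ref{prop:ball}. There is $c>0$
such that
\[
\Delta_y(g_0,g)\ge c\,\norm{g-g_0}_\infty^{(s+2+6\eta)/s}
\qquad\text{for all }g\in\cG .
\]
\end{proposition}

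\appendix

\section{Proofs of the preliminary lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The functional $f\mapsto(L^g_yf-L^{g'}_yf)(x)$ is the measure
$\frac1n\sum_jb_j(x)(\delta_x-\delta_{y_j})$, where
\[
b_j:=t^{-d/2-1}\bigl[k((r_j^g)^2/t)-k((r_j^{g'})^2/t)\bigr].
\]
Its total variation is at most $2\max_j|b_j(x)|$. It is at least
$\frac1n\max_j|b_j(x)|$ when $x,y_1,\dots,y_n$ are distinct. The $b_j$
are continuous, and $k$ is bi-Lipschitz on bounded intervals. Taking
the supremum over $x$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
For $\xi\ne0$, put $x':=x-\tau\xi/|\xi|$. Then
$-2\delta\le u(x')-u(x)\le-\tau|\xi|+\Lambda\tau^2$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
Write $r':=d_{g'}(z,\cdot)$. Along any piecewise $C^1$ curve $\gamma$
we have $|(r\circ\gamma)'|\le|\dot\gamma|_{g'}$ almost everywhere. In
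$U$ this is the hypothesis, and elsewhere $g=g'$. Hence $r\le r'$.

Fix $0<\theta<1$. For each $x\ne z$ there is a point $x'$ with
$r(x')<r(x)-\theta\,d_{g'}(x,x')$. If $x\in U$, move a short distance
against the $g'$-gradient of $r$. Otherwise $g=g'$ near $x$, and we
move a short distance back along a $g$-minimizer from $z$. The triangle
inequality gives $(r-\theta r')(x')<(r-\theta r')(x)$. So the minimum
of $r-\theta r'$ on $M$ is attained at $z$, where the value is zero.
Letting $\theta\to1$ gives $r\ge r'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
A $g$-minimizer from $z$ has length at most $C\delta$ between any two
visits to $W$. Since $\sqrt{1+b}\le1+b/2$, its $g'$-length exceeds its
$g$-length by at most $Cb\delta$. Now exchange $g$ and $g'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
It suffices to treat $n=N+d-1$, since points can be discarded
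afterwards. Fix a nondegenerate indefinite quadratic form $H_0$ on
$\RR^d$. The polynomials of degree at most two without constant term
form a space of dimension $N+d$. If one of them vanishes on the null
cone of $H_0$, then so do its two homogeneous parts. The linear part is
zero because the cone spans $\RR^d$. The quadratic part is a multiple
of $H_0$, as is every quadratic form vanishing on the null cone of an
indefinite form. Hence there are nonzero null vectors $w_1,\dots,w_n$
such that only the multiples of $H_0$ in this space vanish at all of
them.

Let $\mathcal H$ be an affine hyperplane of quadratic forms that passes
through $H_0$ and is transverse to $\RR H_0$. In a chart containing the
origin, the map
\[
e(\tau,x,z):=\tau^{-1}\exp_{\tau x}^{-1}(\tau z),
\]
defined using $g_0$, extends smoothly to $\tau=0$ with value $z-x$.
Consider the $n$ equations
\[
H\bigl(e(\tau,x,z_j),e(\tau,x,z_j)\bigr)=0,\qquad j=1,\dots,n,
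\]
in the $n$ unknowns $(x,H)\in\RR^d\times\mathcal H$. For $\tau=0$ and
$z_j=w_j$ they have the solution $(0,H_0)$. The derivative there is
\[
(\dot x,\dot H)\longmapsto\bigl(\dot H(w_j,w_j)-2H_0(\dot x,w_j)\bigr)_j .
\]
It is injective by the choice of the $w_j$ and of $\mathcal H$, and
because $H_0$ is nondegenerate. By the implicit function theorem, there
is a solution $(x,H)$ close to $(0,H_0)$ for a small fixed $\tau>0$ and
all $z$ in a small neighborhood of $w$. Take $y_j:=\tau z_j$ and
$x_y:=\tau x$, and normalize $H$. The distances $r_j(x_y)$ are bounded
away from zero and are less than half the injectivity radius. This
gives the asserted bounds on the $r_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b) and (c)]
Fix a smooth function $\chi$ with compact support in
$(-\frac12,\frac12)^d$ and $0\le\chi\le1=\chi(0)$. Let $\delta>0$ be
small, with $1/\delta$ an integer.

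\paragraph{Step 1: one bump.}
In a chart put $g:=g_0+c_1\delta^s\chi(x/\delta)I$. This metric belongs
to $\cG$ if $c_1$ is small, independently of $\delta$.
Lemma~\ref{lem:bump} gives $|d_g-d_{g_0}|\le C\delta^{s+1}$ on
$M\times M$. The kernels then differ by at most $C\delta^{s+1}$. So do
all the empirical operators and the population operators for $m$. Take
$\delta$ comparable to a small multiple of $\eps^{1/(s+1)}$. This
proves (c).

\paragraph{Step 2: a family that does not depend on the sample.}
Let $n<N+d$, and let $O,Q$ be as in Proposition~\ref{prop:cone}. For
each $z\in\delta\ZZ^d\cap Q$ choose a symmetric matrix $\theta_z$ with
entries in $\delta\ZZ\cap[-1,1]$. Let $\mathcal T$ be the finite set of
all such choices $\theta$, and put
\[
g_\theta:=g_0+c_1\delta^s\sum_z\chi\bigl((x-z)/\delta\bigr)\theta_z .
\]
The bumps have disjoint supports, so $g_\theta\in\cG$ for small $c_1$.

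Fix $y\in O$. Let $z$ be a grid point nearest to $x_y$, and let $W$ be
the support of its bump. The function $r_j^{g_\theta}-r_j$ is bounded
by $C\delta^s$. By (F3) and Proposition~\ref{prop:cone}, it is
$C$-semiconcave on a ball of fixed radius about $x_y$. Apply
Lemma~\ref{lem:gradient} with $\tau=\delta$. Since $s\ge2$, all its
supergradients on $W$ are $O(\delta)$. By (F2), the velocity in $W$ of
any $g_\theta$-minimizer from $y_j$ is therefore
\begin{equation}\label{eq:velocity}
v=\nabla r_j(x_y)+O(\delta),
\end{equation}
uniformly in $\theta\in\mathcal T$ and $y\in O$.

\paragraph{Step 3: nearly indistinguishable pairs.}
Round the entries of $H_y$ to the nearest points of $\delta\ZZ$, and
call the result $H'$. Then $H'(v,v)=O(\delta)$ for every $v$ as in
\eqref{eq:velocity}. Given $\theta$, obtain $\theta'$ by adding $H'$ to
$\theta_z$. At least a fraction $2^{-N}$ of all $\theta\in\mathcal T$
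satisfy $\theta'\in\mathcal T$. For these, Lemma~\ref{lem:bump} with
$b=C\delta^{s+1}$ and Lemma~\ref{lem:norm} give
\begin{equation}\label{eq:pair}
\bigl\lVert L_y^{g_\theta}-L_y^{g_{\theta'}}\bigr\rVert\le C\delta^{s+2},
\qquad\text{while}\qquad
\norm{g_\theta-g_{\theta'}}_\infty\ge2c_2\delta^s .
\end{equation}
Choose $\delta$ comparable to $\eps^{1/(s+2)}$ with
$C\delta^{s+2}\le\eps$. The observation $T=L_y^{g_\theta}$ is then
admissible for both metrics. So any estimator has error at least
$c_2\delta^s$ at one of them.

\paragraph{Step 4: averaging.}
We conclude as in Assouad's method. Each element of $\mathcal T$ occurs
in at most two of the pairs in Step~3. Thus, for every $y\in O$, at
least a fraction $2^{-N-1}$ of all $\theta\in\mathcal T$ satisfy
$\Err_\eps(\widehat g;g_\theta,y)\ge c_2\delta^s$. Integrate over $y$,
replacing these finitely many events by measurable hulls if necessary.
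Some $\theta$ then satisfies
\[
\PP\bigl\{\Err_\eps(\widehat g;g_\theta,X)\ge c_2\delta^s\bigr\}
\ge2^{-N-1}m^{\otimes n}(O)>0 .
\]
This proves (b).
\end{proof}

\section{Proofs of the optimal rate}\label{app:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We show that an unusable index costs one dimension, just as a null
direction does.

\paragraph{Step 1: pairs joined by two minimizers.}
Let $\Sigma$ be the set of pairs $(x,z)$ joined by at least two
minimizers, and work in product charts. By (F2), at each $p\in\Sigma$
the function $d_g$ has two supergradients $\zeta(p),\zeta'(p)$ whose
$z$-components differ. Split $\Sigma$ into countably many pieces so
that, on each piece, the following hold for some integer $i\ge1$ and
some coordinate $z^l$:
\begin{itemize}
\item $|(\zeta-\zeta')(\partial/\partial z^l)|\ge1/i$;
\item each of $\zeta$ and $\zeta'$ oscillates by at most $1/(8i)$;
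\item for $p,q$ in the piece, the remainders in both supergradient
inequalities at $p$, evaluated at $q$, are at most $|q-p|/(8i)$.
\end{itemize}
For the last condition, first sort the points by a radius on which this
remainder bound holds, and then subdivide into sets of smaller
diameter. The inequalities at $p$ and at $q$ together give
\[
|d_g(q)-d_g(p)-\zeta(p)(q-p)|\le|q-p|/(4i),
\]
and likewise for $\zeta'$. Hence
$|(\zeta-\zeta')(p)(q-p)|\le|q-p|/(2i)$. By the first condition, $z^l$
is a Lipschitz function of the other $2d-1$ coordinates on the piece.
Thus every $(x,z)\in\Sigma$ has the form $z=\Psi(x,u)$ with
$u\in\RR^{d-1}$, where $\Psi$ belongs to a countable family of
Lipschitz maps defined on subsets of $\RR^{2d-1}$.

\paragraph{Step 2: counting dimensions.}
Suppose that a sample of distinct points fails to be nondegenerate at
$x$, with a form $H$ of unit norm in a chart. For each $j$, one of two
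alternatives holds. Either $y_j=\exp_xw_j$ with $H(w_j,w_j)=0$, which
includes the case $y_j=x$, or $y_j=\Psi_j(x,u_j)$ as in Step~1. Let $J$
be the set of indices of the first kind. The tuples
$(H,(w_j)_{j\in J})$ form a real algebraic set of dimension at most
$N-1+|J|(d-1)$. It is a finite union of smooth manifolds of at most
that dimension.

Since $\exp$ is locally Lipschitz, all such samples lie in countably
many Lipschitz images of subsets of Euclidean spaces of dimension at
most
\[
d+(N-1)+n(d-1).
\]
For $n\ge N+d$ this is less than $nd$, so these samples form a null
set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Suppose not. Along a subsequence there are $g_\nu'\in\cG$ such that
\[
f_\nu:=g'_\nu-g_\nu,\qquad a_\nu:=\norm{f_\nu}_\infty>0,\qquad
\eps_\nu:=\Delta_y(g_\nu,g'_\nu)=o\bigl(a_\nu^{1+1/s}\bigr).
\]

\paragraph{Step 1: a limiting quadratic form.}
By compactness we may assume that $g'_\nu\to g'\in\cG$. Then
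$\Delta_y(g,g')=0$. By (F1), the form $(g')^{-1}-g^{-1}$ vanishes on
every $dr_j^g$ almost everywhere. Nondegeneracy and continuity give
$g'=g$.

Let $x_\nu$ be a maximum point of $|f_\nu|$. Passing to a further
subsequence, we have $x_\nu\to x$ and $f_\nu(x_\nu)/a_\nu\to H\ne0$.
Choose $\ell_\nu>0$ with $\eps_\nu=o(a_\nu\ell_\nu)$ and
$\ell_\nu=o(a_\nu^{1/s})$. By (F4), in a chart, $f_\nu/a_\nu=H+o(1)$
uniformly within distance $C\ell_\nu$ of $x_\nu$.

\paragraph{Step 2: the form vanishes on usable directions.}
Let $j$ be usable at $x$, with velocity $v_j$. Take a
$g_\nu$-minimizer from $y_j$ to $x_\nu$, and let $\sigma_\nu$ be its
final arc of length $\ell_\nu$. These minimizers have bounded
acceleration, and each of their limits is a $g$-minimizer from $y_j$ to
$x$. That minimizer is unique, so $\dot\sigma_\nu\to v_j$ uniformly.

Near $x\ne y_j$ we have $|r_j^{g_\nu}-r_j^{g'_\nu}|\le C\eps_\nu$.
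Hence $r_j^{g'_\nu}$ increases by at least $\ell_\nu-C\eps_\nu$ along
$\sigma_\nu$, and
\[
\ell_\nu-C\eps_\nu\le\operatorname{length}_{g'_\nu}(\sigma_\nu)
\le\ell_\nu+\frac12\int f_\nu(\dot\sigma_\nu,\dot\sigma_\nu)
=\ell_\nu+\frac{a_\nu\ell_\nu}2\bigl(H(v_j,v_j)+o(1)\bigr).
\]
It follows that $H(v_j,v_j)\ge0$. Exchanging $g_\nu$ and $g'_\nu$ gives
the opposite inequality. So $H$ vanishes on all usable directions at
$x$, contrary to nondegeneracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Fix a sequence that is uniformly dense in $\cG$. Let
$\widehat g_\eps(T,y)$ be its first member $g'$ with
$\lVert T-L_y^{g'}\rVert<2\eps$, or $g_0$ if there is none. If
$\norm{T-L^g_y}\le\eps$ with $g\in\cG$, such a member exists. For
distinct sample points, Lemma~\ref{lem:norm} gives
\[
\Err_\eps(\widehat g_\eps;g,y)\le\bigl(3Cn\,K(g,y)\,\eps\bigr)^{s/(s+1)} .
\]
The function $K(g,\cdot)$ is lower semicontinuous, hence measurable. It
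remains to show that $\sup_{g\in\cG}\PP\{K(g,X)>\nu\}\to0$ as
$\nu\to\infty$.

Otherwise there are $\beta>0$ and $g_\nu\in\cG$ with
$\PP\{K(g_\nu,X)>\nu\}\ge\beta$. Along a subsequence,
$g_\nu\to g\in\cG$. By Propositions~\ref{prop:generic} and
\ref{prop:stable}, the indicators of these events tend to zero almost
surely. This contradicts dominated convergence.
\end{proof}

\section{Proofs of stability between the thresholds}\label{app:middle}

\subsection{The eikonal system}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Fix $x$. The tuples $(w_1,\dots,w_N)\in(T_xM)^N$ for which the tensors
$w_j\otimes w_j$ are linearly dependent form the zero set of a nonzero
polynomial. Its image in $M^N$ under the locally Lipschitz map $\exp_x$
is null. By Fubini's theorem, for almost every $y$ the tensors
$dr_j^g\otimes dr_j^g$ form a basis at almost every $x$. If
$L_y^{g'}=L_y^g$, then $r_j^{g'}=r_j^g$ by Lemma~\ref{lem:norm}. Now
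(F1) gives $g'=g$ almost everywhere, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transverse}]
All geometry in this proof refers to $g_0$. Let $\mathcal P$ be the
manifold of tuples
\[
P=(x,v_1,\dots,v_N,\ell_1,\dots,\ell_N,H),
\]
where the $v_j\in T_xM$ are unit vectors, $\ell_j\in\RR$, and $H$ is a
quadratic form on $T_xM$ of unit norm. Its dimension is $d+Nd+N-1$.
Define smooth maps
\[
E(P):=(\exp_x(\ell_jv_j))_j\in M^N,\qquad
\Theta(P):=(H(v_j,v_j))_j\in\RR^N .
\]

\paragraph{Step 1: the singular zeros of $\Theta$ are negligible.}
Let $\mathcal C$ be the set of zeros of $\Theta$ at which its
derivative in the variables $(v,H)$ is not onto. We claim that
$E(\mathcal C)$ is null.

At a point of $\mathcal C$, a nonzero vector $(c_j)$ annihilates the
range of that derivative. Varying $H$ and the $v_j$, and using
$\Theta=0$ for the radial directions, gives
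\[
\sum_jc_j\,v_j\otimes v_j=0,\qquad c_jH(v_j,\cdot)=0\quad\text{for all }j .
\]
Let $S$ be the span of the $v_j$ with $c_j\ne0$, and put
$\kappa:=\dim S$. Since $S\subset\ker H$, we have $1\le\kappa\le d-1$.
The positive semidefinite tensors $\sum_{c_j>0}c_jv_j\otimes v_j$ and
$\sum_{c_j<0}|c_j|v_j\otimes v_j$ are equal, so both have range $S$.
Thus at least $2\kappa$ of the $v_j$ lie in $S$.

In a local orthonormal frame these conditions are semialgebraic and do
not involve $x$ or the $\ell_j$. The pairs $(S,H)$ with
$S\subset\ker H$ form a set of dimension
\[
\kappa(d-\kappa)+\frac{(d-\kappa)(d-\kappa+1)}2-1
=N-1-\frac{\kappa(\kappa+1)}2 .
\]
Each of $2\kappa$ unit vectors in $S$ contributes $\kappa-1$ dimensions.
Each remaining unit vector is null for $H$ and contributes at most
$d-2$. Adding $x$ and the $\ell_j$, we find that $\mathcal C$ is
covered by finitely many manifolds of dimensions at most
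\[
Nd+(d-1)-\frac{\kappa(\kappa+1)}2-2\kappa(d-1-\kappa).
\]

Let $d\ge3$. The subtracted terms add up to $d(d-1)/2$ if $\kappa=d-1$,
and to at least $2d-3$ otherwise. Both numbers exceed $d-1$, so
$E(\mathcal C)$ is null. If $d=2$, then $H$ has rank one and its three
null vectors $v_j$ are parallel. So the three points of $E(P)$ lie on
one geodesic. Such triples are parametrized by a unit tangent vector at
the first point and two lengths. These are five parameters, so the
triples form a null set in $M^3$.

\paragraph{Step 2: regular values.}
At the zeros of $\Theta$ outside $\mathcal C$, the maps $\Theta$ and
$(\Theta,\ell_j)$ are submersions. Apply Sard's theorem to the
restrictions of $E$ to their zero sets outside $\mathcal C$. With
Step~1, this shows the following for almost every $y$: the point
$(y,0)$ is a regular value of $(E,\Theta)$, and $(y,0,0)$ is a regular
value of $(E,\Theta,\ell_j)$ for each $j$.

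Fix such a sample. Then $\mathcal Z:=(E,\Theta)^{-1}(y,0)$ is a closed
submanifold of dimension $d-1$. Cover its compact part
$\{\max_j|\ell_j|\le\diam M+1\}$ by finitely many closed coordinate
cubes. Let $Z$ consist of their projections to $M$ and the sample
points.

\paragraph{Step 3: the estimate.}
Let $x$ be different from the sample points. Let $v_j$ be the initial
velocity of a minimizer from $x$ to $y_j$, put $\ell_j:=r_j(x)$, and
let $H$ be any form of unit norm. The resulting point $P$ lies in the
compact set $E^{-1}(y)\cap\{\max_j|\ell_j|\le\diam M\}$. Put
$\ell:=\min_j\ell_j$. We claim that
\begin{equation}\label{eq:distZ}
\dist(x,Z)\le C\ell\,|\Theta(P)| .
\end{equation}

Suppose first that $\ell=\ell_j$ and $|\Theta(P)|$ are both
sufficiently small. By compactness, $P$ is then close to
$\mathcal Z\cap\{\ell_j=0\}$, where $(E,\Theta,\ell_j)$ is a
submersion. So there is $P'\in\mathcal Z$ with the same value of
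$\ell_j$ and with $\dist(P,P')\le C|\Theta(P)|$. The base points of $P$
and $P'$ are $\exp_{y_j}(\ell u)$ and $\exp_{y_j}(\ell u')$, where
$-u$ and $-u'$ are the velocities of their $j$th geodesics at time
$\ell$. This velocity is a smooth function on $\mathcal P$. Hence
$|u-u'|\le C|\Theta(P)|$, and \eqref{eq:distZ} follows.

Next suppose that $\ell$ is bounded below and $|\Theta(P)|$ is
sufficiently small. The submersion $(E,\Theta)$ gives a point of
$\mathcal Z$ within $C|\Theta(P)|$ of $P$, which again proves
\eqref{eq:distZ}. Finally, if $|\Theta(P)|$ is bounded below, then
\eqref{eq:distZ} holds because $\dist(x,Z)\le\ell$.

Almost everywhere we have $dr_j=-g_0(v_j,\cdot)$ for all $j$. Thus
\eqref{eq:distZ} gives \eqref{eq:transverse}.
\end{proof}

\subsection{Regular balls and weak inversion}

A family of semialgebraic sets has \emph{bounded complexity} if its
members are described by boundedly many polynomials of bounded degree,
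with arbitrary coefficients. For functions, the term refers to their
graphs. We use the following facts; see \citet{BCR} and \citet{YC}.
\begin{enumerate}
\item[(S1)] First-order constructions, such as images, boundaries,
minima over a variable, and derivatives, preserve bounded complexity.
The boundary of a semialgebraic subset of $\RR^d$ has dimension less
than $d$. A semialgebraic function on a ball is $C^1$ outside a closed
set of dimension less than $d$. Its restriction to any line is
piecewise monotone, with a number of pieces bounded in terms of the
complexity.
\item[(S2)] Let $Y\subset\RR^d$ be semialgebraic of dimension less than
$d$, let $B$ be a ball of radius $h$, and let $\rho\le h$. The points
of $B$ within distance $\rho$ of $Y$ have volume at most
$C(\rho/h)|B|$, where $C$ depends only on $d$ and the complexity. This
follows from \citet{Wongkew}, since $Y$ lies in an algebraic
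hypersurface of bounded degree.
\end{enumerate}

\begin{lemma}[\textbf{Derivative bound on a sub-ball}]\label{lem:subball}
Let $\Phi$ be a semialgebraic map on a ball $B\subset\RR^d$ of radius
$\rho$, with $|\Phi|\le\Lambda$. On some ball of radius $c\rho$ inside
$B$, the map $\Phi$ is $C^1$ and $|\nabla\Phi|\le C\Lambda/\rho$. The
constants depend only on the dimensions and the complexity.
\end{lemma}

\begin{proof}
Integrating along coordinate lines and using (S1) gives
$\int_B|\nabla\Phi|\le C_1\Lambda|B|/\rho$. Let $G$ be the set of
points of $B$ near which $\Phi$ is $C^1$ and at which
$|\nabla\Phi|\le2C_1\Lambda/\rho$. It has bounded complexity and volume
at least $|B|/2$. By (S2), some point of $G$ is farther than $c\rho$
from $\partial G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Let $B$ be the given ball, and put $q:=2s+20$. Note that $\rho\ge h^2$.
All constants and complexities below are independent of $B$ and $h$.

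\paragraph{Step 1: semialgebraic approximation.}
Choose a smooth function $e\ge d_{g_0}^2$ on $M\times M$ that equals
$d_{g_0}^2$ near the diagonal. For a sufficiently large fixed integer
$p$,
\[
r_j(x)^2=\min_{z_1,\dots,z_{p-1}\in M}\ p\sum_{i=1}^pe(z_{i-1},z_i),
\qquad z_0=y_j,\quad z_p=x .
\]
The inequality $\le$ follows from the triangle and Cauchy--Schwarz
inequalities. Equality is attained by equally spaced points on a
minimizer.

Cover $M^{p-1}$ by at most $Ch^{-\eta}$ closed coordinate cubes
$Q_\alpha$ of side $h^{\eta/(d(p-1))}$. On $B\times Q_\alpha$, replace
the smooth function being minimized by a Taylor polynomial. If the
degree is large enough, depending only on $\eta,q,d,p$, the error is at
most $Ch^q$. Let $P_{j,\alpha}(x)$ be the minimum of this polynomial
over $Q_\alpha$. These functions are semialgebraic of bounded
complexity, and
\[
\bigl|r_j^2-\min_\alpha P_{j,\alpha}\bigr|\le Ch^q\qquad\text{on }B .
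\]
In the same way, subdivide the cubes parametrizing $Z$ into at most
$Ch^{-\eta}$ smaller cubes and take Taylor polynomials. This shows that
$Z\cap2B$ lies within $Ch^q$ of a union of at most $Ch^{-\eta}$
semialgebraic sets of bounded complexity and dimension less than $d$.

\paragraph{Step 2: a ball avoiding the exceptional sets.}
Consider these last sets, the sphere $\partial B$, and the boundaries
of all the sets $\{P_{j,\alpha}<P_{j,\beta}\}$. There are at most
$Ch^{-2\eta}$ of them. By (S2), their $4\rho$-neighborhoods cover at
most a fraction $Ch^{-2\eta}\rho/h=Ch^\eta$ of $B$. For small $h$, some
point of $B$ lies outside all these neighborhoods. Let $B_1\subset B$
be the ball of radius $\rho$ about it.

We have $\dist(B_1,Z)\ge c\rho$. In particular $r_j\ge c\rho$ on $B_1$,
so $\min_jr_j$ varies on $B_1$ by at most a constant factor. Each
inequality $P_{j,\alpha}<P_{j,\beta}$ holds either everywhere or
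nowhere on $B_1$. Thus, for each $j$, one index $\alpha(j)$ attains the
minimum throughout $B_1$. For small $h$ the function $P_{j,\alpha(j)}$
is positive there, and we put $\widetilde r_j:=\sqrt{P_{j,\alpha(j)}}$.
It is semialgebraic of bounded complexity, and
\[
|r_j-\widetilde r_j|\le Ch^q/\rho\le Ch^{q-2}\qquad\text{on }B_1 .
\]

\paragraph{Step 3: derivative bounds.}
The oscillation of each $\widetilde r_j$ on $B_1$ is at most $C\rho$.
Apply Lemma~\ref{lem:subball} to $(\widetilde r_j)_j$ minus a constant,
and then to its derivative. We obtain a ball of radius $c\rho$ on which
the $\widetilde r_j$ are $C^2$, with $|\xi_j|\le C$ and
$|\nabla\xi_j|\le C/\rho$.

By (F3), $r_j-\widetilde r_j$ is $(C/\rho)$-semiconcave on this ball.
On the concentric ball $B_2$ of half the radius,
Lemma~\ref{lem:gradient} with $\tau=h^{q/2}$ gives
\[
|dr_j-\xi_j|\le Ch^{q/2-2}=Ch^{s+8}\qquad\text{almost everywhere}.
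\]
With (F1) and the continuity of $\xi_j$, this proves \eqref{eq:approx}
on $B_2$.

Put $\lambda_2:=\inf_{B_2}\min_jr_j$. By \eqref{eq:transverse}, almost
everywhere on $B_2$,
\[
|A(x)F|\ge(c\rho/\lambda_2-Ch^{s+8})|F|\ge c'(\rho/\lambda_2)|F| .
\]
By continuity this holds everywhere on $B_2$. So $A^{-1}$ is bounded by
$C\lambda_2/\rho$, and it is semialgebraic of bounded complexity. A last
application of Lemma~\ref{lem:subball} gives a ball $B'\subset B_2$ on
which \eqref{eq:inverse} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Let $a:=\norm{g-g_0}_\infty>0$, $\Delta:=\Delta_y(g_0,g)$ and
$F:=g^{-1}-g_0^{-1}$.

\paragraph{Step 1: the choice of scale.}
Choose $x_0$ with $|F(x_0)|\ge ca$, and put $h:=c_0a^{1/s}$ for a small
constant $c_0\le1$. The other constants below do not depend on $c_0$.
By (F4), $|\nabla F|\le Ca^{1-1/s}$. Since $a$ is bounded on $\cG$, a
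small $c_0$ ensures that $h\le h_0$ and
\begin{equation}\label{eq:nearconstant}
|F-F(x_0)|\le\tfrac12|F(x_0)|\qquad\text{on }B(x_0,h).
\end{equation}
Apply Proposition~\ref{prop:ball} to this ball. It suffices to prove
$\Delta\ge ca\rho^2$, so we may assume that $\Delta\le a\rho^2$.

\paragraph{Step 2: linearizing the eikonal equation.}
Put $u_j:=r_j^g-\widetilde r_j$ and $\delta:=\Delta/\lambda+h^{s+8}$.
Then $|u_j|\le C\delta$ on $B'$, and $\delta\le C\rho$. By (F3) and
\eqref{eq:approx}, $u_j$ is $(C/\rho)$-semiconcave on $B'$. Apply
Lemma~\ref{lem:gradient} with $\tau=c\sqrt{\delta\rho}$. On the
concentric ball $B''$ of half the radius, it gives
$|du_j|^2\le C\delta/\rho$ almost everywhere. Expanding
$g^{-1}(\xi_j+du_j,\xi_j+du_j)=1$ and using \eqref{eq:approx}, we get
\begin{equation}\label{eq:linear}
(AF)_j=F(\xi_j,\xi_j)=-2g^{-1}(\xi_j,du_j)+O(\delta/\rho)
\qquad\text{almost everywhere on }B'' .
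\end{equation}

\paragraph{Step 3: weak inversion.}
Choose a smooth $\varphi\ge0$ with compact support in $B''$ such that
$\int\varphi\,dx=1$ and $\int|\nabla\varphi|\,dx\le C/\rho$. Multiply
\eqref{eq:linear} by $\varphi A^{-1}$ and integrate. In the terms
containing $du_j$, integrate by parts. We have $|u_j|\le C\delta$ and
$|\nabla(g^{-1}\xi_j)|\le C/\rho$, so \eqref{eq:inverse} gives
\[
\Bigl|\int\varphi F\,dx\Bigr|\le\frac{C\lambda\delta}{\rho^2}
\le\frac{C\Delta}{\rho^2}+Ch^{s+4}.
\]
By \eqref{eq:nearconstant}, the left side is at least $ca$. Since
$h^s\le a$, the last term can be absorbed when $c_0$ is small. Hence
$\Delta\ge ca\rho^2$. Finally, $a\rho^2$ is a constant multiple of
$a^{(s+2+6\eta)/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
(i) The functions $r_j$ are smooth outside the sample points and their
cut loci, that is, on a dense open set. There the linear map
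$F\mapsto(F(dr_j,dr_j))_{j=1}^n$ has a nonzero kernel, because $n<N$.
On the open subset where the rank is largest, these kernels form a
smooth vector bundle. Choose a nonzero smooth section $F$ with compact
support, and define $g_\tau$ by $g_\tau^{-1}:=g_0^{-1}+\tau F$. For
small $|\tau|$ this is a smooth metric in $\cG$, and
$L_y^{g_\tau}=L_y^{g_0}$ by Lemma~\ref{lem:invisible}.

The volume density of $g_\tau$ relative to $g_0$ is
$\prod_i(1+\tau f_i)^{-1/2}$, where the $f_i$ are the eigenvalues of
$F$. It is strictly convex in $\tau$ wherever $F\ne0$. So $g_\tau$ and
$g_0$ have different volumes for all small $\tau\ne0$.

(ii) For the upper bound, apply Proposition~\ref{prop:holder} to the
first $N$ sample points, with $\eta$ small, and use
Lemma~\ref{lem:norm}. The exceptional set of samples does not depend on
$\eta$. The lower bound holds for every $y\in O$, by \eqref{eq:pair}
with $\theta=0$.

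(iii) Propositions~\ref{prop:generic} and \ref{prop:stable}, with
$g_\nu=g_0$, give $K(g_0,X)<\infty$ almost surely. With
Lemma~\ref{lem:norm}, this is the upper bound. The lower bound is
Theorem~\ref{thm:minimax}(c).
\end{proof}

\section{Proof of the low-regularity counterexample}\label{app:rough}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We build a tube in which all long minimizers pass through one point.

\paragraph{Step 1: the metric.}
Let $u\in[0,\pi]$ be the distance from a fixed pole of the round sphere
$S^{d-1}$. Choose a nondecreasing function $w:[0,\pi]\to[0,1]$ that is
smooth and positive on $(0,\pi]$, constant near $\pi$, and equal to
$u^2(\log u)^4$ near $0$. As a function on the sphere, $w(u)$ is
$C^{1,\alpha}$ for all $\alpha<1$. Put
\[
I:=\int_0^\pi\frac{du}{\sqrt{w(1+w)}}<\infty,\qquad
J(u):=\int_0^u\sqrt{\frac{w}{1+w}}\le\pi,
\]
and fix $R>3I+3$. Identify a closed annulus in a coordinate ball of $M$
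with the tube $[-2R,4R]\times S^{d-1}$, with first coordinate $\tau$.
Each slice $\{\tau=\text{const}\}$ separates $M$. On the tube put
\[
g:=(1+w(u))\,d\tau^2+g_{S^{d-1}},
\]
and extend $g$ to $M$ with the same regularity by a partition of unity.
Let $V$ be the component of the complement of the tube that borders
$\{\tau=-2R\}$. Call $\{u=0\}$ the axis, and let $o$ be its point with
$\tau=0$.

We use two length estimates. First, a curve along a meridian with
$|d\tau/du|=(w(1+w))^{-1/2}$ joins height $u$ to the axis within a
$\tau$-interval of length at most $I$. Its length is the length of that
interval plus $J(u)$. Second, wherever $w\ge w_*\ge0$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:calibration}
|\dot\gamma|_g\ge\sqrt{1+w_*}\,|\dot\tau|
+\sqrt{\frac{w-w_*}{1+w}}\,|\dot u| .
\end{equation}

\paragraph{Step 2: long minimizers meet the axis.}
Consider a minimizer that stays in a section
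$\{\tau_0\le\tau\le\tau_0+2R\}$ and joins its two ends, at heights
$u_0$ and $u_1$. Descending to the axis, following it, and ascending
again gives a competitor of length $2R+J(u_0)+J(u_1)$.

Let $w_*$ be the minimum of $w$ along the minimizer. We have
$\sqrt{(w-w_*)_+}\ge\sqrt w-w_*/\sqrt w$ and $\sqrt{1+w_*}\ge1+w_*/3$.
By \eqref{eq:calibration}, the length of the minimizer is at least
\[
2R\sqrt{1+w_*}+\sum_{i=0}^1\int_0^{u_i}\sqrt{\frac{(w-w_*)_+}{1+w}}\,du
\ \ge\ 2R+J(u_0)+J(u_1)+2w_*\Bigl(\frac R3-I\Bigr).
\]
Since $R>3I$, this forces $w_*=0$. So the minimizer meets the axis.

\paragraph{Step 3: distances beyond the bottleneck.}
Let $U:=\{2R<\tau<2R+1,\ 0<u<\pi\}$, and take $z\in V$ and $x\in U$. A
minimizer from $z$ to $x$ contains an arc that crosses
$\{|\tau|\le2R\}$ without leaving it. By Step~2, this arc meets the
axis at a point with $\tau\le0$ and, no earlier, at a point with
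$\tau\ge0$. Within the tube, the axis is the only shortest path between
two of its points. Hence the minimizer passes through $o$, and
$d_g(z,x)=d_g(z,o)+d_g(o,x)$.

Put $b:=\tau+J(u)$. Following the axis from $o$ and then ascending to
$x$ gives $d_g(o,x)\le b(x)<4R$. Paths from $o$ to $x$ inside the tube
have length at least $b(x)$, by \eqref{eq:calibration} with $w_*=0$.
Those that leave the tube have length at least $4R$. Therefore
\[
d_g(z,\cdot)=d_g(z,o)+b\qquad\text{on }U,\text{ for every }z\in V .
\]

\paragraph{Step 4: one perturbation for all sources.}
Both $g$ and $b$ are smooth on $U$. Since $d\ge2$, there is a nonzero
smooth vector field $Y$, compactly supported in $U$, with $db(Y)=0$.
Define $g'$ by $(g')^{-1}:=g^{-1}+Y\otimes Y$. Then
$(g')^{-1}(db,db)=1$ on $U$, so Lemma~\ref{lem:invisible} gives
$d_{g'}(z,\cdot)=d_g(z,\cdot)$ for every $z\in V$. The metric $g'$ has
the same regularity as $g$ and strictly smaller volume, so the two are
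not isometric. Their empirical operators agree whenever all the sample
points lie in $V$.
\end{proof}

\end{document}
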